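# PTree: Near-Optimal Tree Policies with Logarithmic Resolution in Smooth Finite-Horizon Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents the Perturbed Tree, or PTree, algorithm, which assigns one action to each leaf of a state abstraction. The resulting policy is deterministic and has neither memory nor termination criteria. We analyze it in $N$-step Markov Decision Processes with finitely many actions, Lipschitz dynamics and rewards, and steps whose mean and variance are $O(1/N)$. The noise may be degenerate or absent, and the tree may split on time. In these domains, labeling leaves greedily can require $N$ intervals on an axis. We prove that, at fixed accuracy, $O(\log M)$ intervals per spatial axis suffice to be near-optimal from each of $M$ start states in a fixed cube. A constant number suffices on average over any start distribution on the cube. Neither number depends on $N$. We also prove that the logarithm is necessary for axis-parallel trees, and that a tree which ignores time can need $N$ leaves even when the optimal policy is stationary.

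## 1 Introduction

A common way to represent a policy for a large Markov Decision Process (MDP) is to divide the states with a tree and attach one action to each leaf. The TTree algorithm of Uther and Veloso [1] lets these actions be supplied policies, and it drops the termination criteria used by other forms of temporal abstraction. The agent simply does whatever its current leaf prescribes. The hope is that leaves can then be much larger than the distance covered in one step.

The available guarantees say little about such leaves. The theorem in [1] applies once the trajectory values are exactly constant on each leaf. Bounds for approximate discretization, *e.g.* [2, 3], charge for the width of a leaf at every step. The sharper analyses in [4, 5] remove one factor of the horizon, but another remains. If an agent needs $N$ steps to cross the world, these bounds ask for about $N$ intervals on each axis. In a gridworld that is no abstraction at all.

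The guarantees known to us that do not degrade with $N$ fall into three classes. Some require noise in every direction [6]. Some treat deterministic systems, using curved regions fitted to the dynamics [7]. The rest observe the state at fixed times and hold an action in between [8, 9], which brings back both memory and a termination criterion.

In this paper we show that none of these is needed in finite-horizon domains with finitely many actions, Lipschitz data and small steps, provided that time is one of the state attributes. Every sufficiently fine partition admits a near-optimal labeling, and the resolution required does not depend on $N$. Table 1 summarizes the results.

**Table 1.** Intervals per spatial axis in the worst case. The accuracy, dimension, number of actions, smoothness constant and a cube containing the start states are fixed.

| Near-optimal from | Tree splits on time | Intervals |
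|---|---|---|
| a start distribution, on average | yes | $O(1)$ |
| each of $\mathrm{poly}(N)$ start states | yes | $\Theta(\log N)$ |
| each of $\mathrm{poly}(N)$ start states | no | $\Omega(N)$ |

## 2 PTree

PTree takes an MDP and a partition of its states, and chooses an action for each leaf. It does not grow the partition.

The obvious choice is the action that is optimal at some point of the leaf. This can fail badly. Two neighboring leaves can receive actions that are each optimal nearby, but that send the agent back and forth across their common boundary for the rest of the episode.

PTree scores each action by a pessimistic version of the trajectory value of [1]. It then adds small offsets that change over time, and labels each leaf with the action whose total is highest. The offsets are drawn once, when the tree is labeled, so the policy itself contains no randomness. Their changes break up the ties on which the agent would otherwise be trapped.

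## 3 Definitions

A state is a pair $(n,x)$, with a step $n\in\{0,\dots,N\}$ and a position $x$ in a Borel set $\mathcal X\subseteq\mathbb R^d$. We write $\eta=1/N$. There are $K\ge2$ actions. An action may be primitive, or it may be one step of a supplied policy.

The dynamics are given by a generative model. Action $a$ moves the agent from $(n,x)$ to $(n+1,\,x+F(x,a,\omega))$, where $\omega$ is a fresh random seed, and earns $\eta\,r(x,a)$. The new position lies in $\mathcal X$. At step $N$ the agent earns $g(x)$ and stops. We write $V^\pi$ for the expected return of a policy and $V^*$ for the optimal value. The *loss* of $\pi$ at a state is $V^*-V^\pi$.

In the proofs we also use *strategies*, which choose each action as a function of the earlier seeds. No strategy earns more than $V^*$.

A *partition* divides the states with $n<N$ into countably many Borel *leaves*. It has *width* $\delta$ if any two states $(n,x),(n',x')$ in one leaf satisfy

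$$|x-x'|\le\delta,\qquad |n-n'|\le\delta^2N .$$

A *leaf policy* assigns one action to each leaf. A *tree* forms its leaves using tests $n\le t$ and $x_i\le t$. We call the distinct tests of the second kind its *spatial thresholds*.

## 4 The PTree Algorithm

We first define the values used as scores. We then give the algorithm and compare it with earlier methods.

### 4.1 Defining the Robust Trajectory Values

Divide the steps $0,\dots,N-1$ into $B$ consecutive *blocks* of $m$ steps, the last of which may be shorter. Imagine an agent that commits to action $b$ until the end of the block. At any step an opponent may substitute another action, but it must pay the agent a price $\lambda$ for doing so. The resulting values are

$$T_b(n,x)=\min_a\Big\{\eta\,r(x,a)+\lambda\,\mathbf 1[a\ne b]+\mathbb E\,T_b^+\big(n+1,x+F(x,a,\omega)\big)\Big\},\tag{1}$$

$$U(n,x)=\max_bT_b(n,x),\qquad U(N,x)=g(x).$$

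Here $T_b^+(n+1,\cdot)$ is $U(n+1,\cdot)$ if $n$ is the last step of a block, and $T_b(n+1,\cdot)$ otherwise. The commitment and the opponent serve only to define the scores. Neither is present when the policy runs.

### 4.2 The PTree Algorithm in Detail

The algorithm is shown in Procedure 1, and its constants in Table 2. They are set from an accuracy parameter $\epsilon\in(0,1]$ and the width $\delta$.

**Table 2.** Constants in the PTree algorithm

| Constant | Value | Meaning |
|---|---|---|
| $m$ | $\lceil\epsilon^2N/K\rceil$ | block length, so that $B\le 2K/\epsilon^2$ |
| $\lambda$ | $\eta/\epsilon$ | price of substituting an action |
| $\Delta$ | $C_0\delta$ | error of a score within a leaf ($C_0$ is from Theorem 1) |
| $\beta$ | $\min(\lambda,2\Delta)$ | cost of one step near a tie |
| $\kappa$ | $16\Delta$ | size of a change in the offsets |
| $q$ | $\beta/(4\Delta)$ | probability of a change at each step |

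**Procedure 1** PTree

1. In each leaf $\ell$ choose a state $(n_\ell,x_\ell)$ whose step is as small as possible.
2. For each leaf $\ell$ and action $b$, obtain an estimate $\hat T_b(\ell)$ within $\delta$ of $T_b(n_\ell,x_\ell)$.
3. Independently for all $n$ and $b$, draw $\chi_n\sim\mathrm{Bernoulli}(q)$ and $\zeta_{n,b}$, where $\zeta_{n,b}+1$ is exponential with mean 1.
4. Set $\theta_b(n)=\kappa\sum_i\chi_i\zeta_{i,b}$, summing over the steps $i\le n$ in the block of $n$.
5. Label each leaf $\ell$ with an action $b$ that maximizes $\hat T_b(\ell)+\theta_b(n_\ell)$.

We say that there is a *kick* at step $n$ if $\chi_n=1$. Section 5.5 describes how to carry out line 2.

### 4.3 Discussion of PTree

A leaf can prescribe an action other than the highest scoring one when two scores are nearly tied. By equation 1, such a mistake costs at most $\lambda$. Near a tie, however, a kick raises the expected maximum score, and the constants are chosen so that this gain pays for the mistake. The main remaining cost is the size of the offsets. This grows only as the square root of the number of kicks.

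Several ingredients come from earlier work. Acting greedily on the values of fixed policies is the idea behind interrupting options [10] and generalized policy improvement [11]. Opponents that replace actions appear in action robust MDPs [12]. Exponential perturbations and random walk perturbations of a leader come from online learning [13, 14]. Examples in which time dependence helps a memoryless policy go back to [15]. The new step is to use a perturbation, frozen into the tree, to cancel the error that state abstraction makes at each step.

## 5 Proof of Near-Optimality

### 5.1 Assumptions

We call a domain *$L$-smooth* if $|r|\le L$, the functions $r(\cdot,a)$ and $g$ are $L$-Lipschitz, and for all $x,y\in\mathcal X$ and all $a$,

$$|\mathbb E F(x,a,\omega)|\le L\eta,\qquad \mathbb E|F(x,a,\omega)|^2\le L^2\eta,\tag{2}$$

$$\begin{aligned}|\mathbb E[F(x,a,\omega)-F(y,a,\omega)]|&\le L\eta|x-y|,\\ \mathbb E|F(x,a,\omega)-F(y,a,\omega)|^2&\le L^2\eta|x-y|^2.\end{aligned}\tag{3}$$

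This covers the Euler discretization of any controlled differential equation or diffusion with bounded Lipschitz coefficients. The noise may depend on the action. It also covers open gridworlds $\eta\mathbb Z^d$ in which the probabilities of the unit moves are Lipschitz in the position. There a common seed gives different moves with probability $O(|x-y|)$, and distinct positions have $|x-y|\ge\eta$.

Throughout, $C$ denotes a constant that depends only on $L$ and may change from line to line.

**Theorem 1.** *There are constants $C_0,C_1$, depending only on $L$, with the following property. Take an $L$-smooth domain, $0<\epsilon\le1$, $u\ge1$, and any partition of width*

$$\delta\le\frac{\epsilon^3}{u+\epsilon^{-2}K\ln K}.\tag{4}$$

*Then for each state $(n,x)$, with probability at least $1-e^{-u}$ over the offsets, the leaf policy $\pi$ returned by PTree satisfies*

$$V^\pi(n,x)\ge V^*(n,x)-C_1\epsilon .$$

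Condition 4 involves neither $N$ nor $d$.

**Corollary 1.** *Fix $L,K,d,\epsilon$ and a cube $Q$. Consider an $L$-smooth domain and start states whose positions lie in $Q$. The implied constants below do not depend on $N$.*

1. *For any $M\ge2$ start states, some leaf policy loses at most $\epsilon$ from all of them, on a grid with $O(\log M)$ intervals per spatial axis and $O(\log^2M)$ time intervals.*
2. *For any start distribution $\mu$ and any $u\ge1$, some leaf policy loses at most $\epsilon$ outside a set of $\mu$-measure $e^{-u}$, on a grid with $O(u)$ intervals per spatial axis and $O(u^2)$ time intervals.*
3. *For any start distribution, some tree with $O(1)$ leaves has mean loss at most $\epsilon$.*

The proof has two parts. Lemmas 1 to 4 show that the robust trajectory values vary little across a leaf, and that $U$ is nearly as large as $V^*$. Lemma 5 shows that the PTree policy earns nearly $U$.

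### 5.2 The Robust Trajectory Values

**Lemma 1.** *Let $(\mathcal F_i)$ be a filtration. Let $Z_i$ be at most $N$ random vectors, with $Z_i$ measurable for $\mathcal F_{i+1}$. Suppose that $|\mathbb E[Z_i\mid\mathcal F_i]|\le\eta w_i$ and $\mathbb E[|Z_i|^2\mid\mathcal F_i]\le\eta w_i^2$. Then*

$$\mathbb E\max_n\Big|\sum_{i<n}Z_i\Big|^2\le10\,\eta\sum_i\mathbb Ew_i^2 .$$

Split each $Z_i$ into its conditional mean and a martingale difference. By Cauchy–Schwarz, each partial sum of the means has squared norm at most $\eta\sum w_i^2$. By Doob's inequality, the expected squared maximum of the martingale is at most $4\eta\sum\mathbb Ew_i^2$. Now use $|y+z|^2\le2|y|^2+2|z|^2$. *q.e.d.*

In particular, for the trajectory $X$ of any strategy and stopping times $\sigma\le\sigma'\le N$,

$$\mathbb E\max_{\sigma\le k\le\sigma'}|X_k-X_\sigma|^2\le C\eta\,\mathbb E(\sigma'-\sigma).\tag{5}$$

**Lemma 2.** *Run two strategies from the same state with the same seeds. Let $\tau$ be $\eta$ times the number of steps at which their actions differ. Then their expected returns differ by at most $C\sqrt{\mathbb E\tau}$.*

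Call the trajectories $X$ and $X'$. Apply Lemma 1 to the differences of their increments, with $w_i=L|X_i-X_i'|$ when the actions agree and $w_i=2L$ otherwise. This gives

$$\mathbb E|X_n-X_n'|^2\le C\eta\sum_{i<n}\mathbb E|X_i-X_i'|^2+C\,\mathbb E\tau .$$

By Gronwall's inequality, $\mathbb E|X_n-X'_n|^2\le C\,\mathbb E\tau$. The claim follows from the assumptions on $r$ and $g$, since $\tau\le1$. *q.e.d.*

One consequence is that no policy loses more than $C$ from any state.

The next lemma bounds the cost of committing to an action. Estimates of this kind go back to Krylov [8], with an improvement in [9]. We need one for discrete time and arbitrary noise. Its proof gives each action its own supply of seeds, a standard device in bandit theory [16].

**Lemma 3.** *Let $m\ge1$ be any integer and $h=m\eta$. From any state there is a strategy that chooses a new action only once every $m$ steps and loses at most $C\sqrt{Kh}+2Kh\sup|r|$. Here $C$ does not depend on the bound on $|r|$.*

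Number the remaining steps $0,\dots,N'-1$, and let $x$ be the initial position. Cut an independent sequence of seeds $\omega_0,\omega_1,\dots$ into *pages*, where page $j$ holds the indices $jm,\dots,jm+m-1$.

A *guide* $X$ follows an optimal policy and keeps one page for each action. When it performs $a$, it reads the next seed on its page for $a$. If there is no such seed, it first opens the lowest unopened page and assigns that page to $a$. Each index it reads is new and is determined by the seeds it has already read. Its seeds are therefore independent, and it earns $V^*$.

Suppose page $j$ is opened at step $\sigma_j$, for action $b_j$, at position $y_j=X_{\sigma_j}$. At that step at most $K-1$ earlier pages are unfinished, so

$$(j-K+1)m\le\sigma_j\le jm.\tag{6}$$

Every page with $jm<N'$ is opened, and $(b_j,y_j)$ is a function of pages $0,\dots,j-1$. We can therefore define a strategy, the *holder* $\hat X$, that performs $b_j$ at steps $jm,\dots,jm+m-1$ and uses seed $\omega_n$ at step $n$.

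We compare the two through frozen increments. For an index $i$ on an opened page $j$, put $Z_i=F(y_j,b_j,\omega_i)$. Let $Y_n=x+\sum_{i<n}Z_i$. Let $\tilde X_k$ be $x$ plus the sum of $Z_i$ over the indices that the guide reads before step $k$.

*The guide is close to $\tilde X$.* Let $\sigma_j'$ be the step at which the next page for $b_j$ is opened, or $N'$ if there is none. For an unopened page put $\sigma_j=\sigma_j'=N'$. The intervals $[\sigma_j,\sigma'_j)$ belonging to one action are disjoint, so equation 5 gives

$$\sum_j\mathbb E\max_{\sigma_j\le k\le\sigma_j'}|X_k-X_{\sigma_j}|^2\le CK .$$

Write $j(k)$ for the page read at step $k$. Each page is read at most $m$ times, so

$$\eta\sum_k\mathbb E|X_k-y_{j(k)}|^2\le CKh.\tag{7}$$

Equation 3 and Lemma 1 now give $\mathbb E|X_k-\tilde X_k|^2\le CKh$.

*The guide is close to $Y$.* Fix $n\le N'$ and put $k=\max(n-Km,0)$. By equation 6, all indices read before step $k$ are below $n$. Hence $Y_n-\tilde X_k$ is the sum of $Z_i$ over the $n-k\le Km$ indices below $n$ that are still unread.

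Condition on the guide's first $k$ steps. The unread seeds remain independent. If we reveal them in increasing order, then $(b_j,y_j)$ is known before any unread seed of page $j$ is revealed. Lemma 1 gives $\mathbb E|Y_n-\tilde X_k|^2\le CKh$. Together with equation 5 this yields $\mathbb E|Y_n-X_n|^2\le CKh$.

*The holder is close to $Y$.* For $n<N'$ and $j=\lfloor n/m\rfloor$, equation 6 gives $k\le\sigma_j\le n$. By equation 5, $\mathbb E|y_j-X_n|^2\le CKh$, and so $\mathbb E|y_j-Y_n|^2\le CKh$. Apply Lemma 1 in the holder's filtration:

$$\mathbb E|\hat X_n-Y_n|^2\le C\eta\sum_{i<n}\mathbb E|\hat X_i-Y_i|^2+CKh .$$

By Gronwall's inequality, $\mathbb E|\hat X_n-Y_n|^2\le CKh$.

It follows that the expected final rewards differ by at most $C\sqrt{Kh}$. In each agent's step rewards, replace its position by the $y_j$ of the page it is using. By equation 7 and the last two bounds, this also costs at most $C\sqrt{Kh}$. Both agents now earn $\eta\,r(y_j,b_j)$ for each index they use on page $j$. Each uses $N'$ indices, and they share at least $N'-Km$. The two sums therefore differ by at most $2Kh\sup|r|$. *q.e.d.*

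**Lemma 4.** *With $m$ and $\lambda$ as in Table 2, we have $U\ge V^*-C\epsilon$. Moreover, if $n\le n'$ lie in one block, then*

$$|T_b(n,x)-T_b(n',x')|\le C\Big(|x-x'|+\sqrt{\eta(n'-n)}\Big).\tag{8}$$

By equation 3, one step with a common action and seed multiplies the mean squared distance between two positions by at most $1+C\eta$. Minima and maxima preserve Lipschitz constants. Backward induction in equation 1 therefore shows that $T_b$ and $U$ are $C$-Lipschitz in the position.

Next, $T_b(n,x)$ is the minimum, over the opponent's strategies, of the expected rewards and prices before step $n'$ plus $\mathbb E\,T_b(n',X_{n'})$. Dropping the prices gives a lower bound, and never substituting gives an upper bound. By equation 5, both are within $C\sqrt{\eta(n'-n)}$ of $T_b(n',x)$. This proves equation 8.

For the first claim, fix a state $(n,x)$. There is a strategy from this state whose actions $b_i$ are constant on each block and whose loss is at most $C\epsilon$. If $m=1$, take the optimal policy. Otherwise $h\le2\epsilon^2/K$. Hold any action to the end of the current block, which costs at most $C\sqrt h$ by Lemma 2, and then use Lemma 3.

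Run a second trajectory $X$ with the same seeds. At step $i$, let it take the action that attains the minimum in $T_{b_i}(i,X_i)$. Let $\tau$ be $\eta$ times the number of steps at which this action differs from $b_i$. Unroll equation 1, using $U\ge T_{b_i}$ at the start of each block. With Lemma 2 this gives

$$U(n,x)\ge\mathbb E[\text{return of }X]+\frac{\mathbb E\tau}{\epsilon}\ge V^*(n,x)-C\epsilon-C\sqrt{\mathbb E\tau}+\frac{\mathbb E\tau}{\epsilon}.$$

The last two terms sum to at least $-C^2\epsilon/4$. *q.e.d.*

### 5.3 The Perturbed Labels

The following lemma does not use smoothness. It holds in any finite-horizon MDP in which the expectations involved are finite, and its constant is absolute.

**Lemma 5.** *Let $s\ge0$ be an integer. Suppose that every state $(n,x)$ in a leaf $\ell$ has $n-n_\ell\le s$, and that $|\hat T_b(\ell)-T_b(n,x)|\le\Delta$ for all $b$ whenever $n$ is in the block of $n_\ell$. Fix a start state $(n_0,x)$ and $u\ge1$, and put $v=u+B\ln K$. Then, with probability at least $1-e^{-u}$,*

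$$V^\pi(n_0,x)\ge U(n_0,x)-C\Big(\sqrt{\Delta\lambda Nv}+\Delta v+\lambda s\big(v+\lambda N/\Delta\big)\Big).\tag{9}$$

Let $X_n$ and $a_n$ be the positions and actions of $\pi$ from the start state. Let $\Theta$ denote all the draws in line 3 of Procedure 1. Write $\theta^-_b(n)=\theta_b(n)-\kappa\chi_n\zeta_{n,b}$ for the offset before the kick at step $n$. The scores before and after the kick are

$$S^-_{n,b}=T_b(n,X_n)+\theta^-_b(n),\qquad S_{n,b}=T_b(n,X_n)+\theta_b(n).$$

Let $\Phi^-_n$ and $\Phi_n$ be their maxima over $b$, and put $\Phi^-_N=g(X_N)$. Let $I_n=1$ if the two largest scores $S_{n,b}$ are within $2\Delta$ of each other, and $I_n=0$ otherwise.

Call step $n$ *stale* if a kick occurs or a block begins at some step in $(n-s,n]$. If $n$ is not stale, then the current leaf $\ell$ has $n_\ell$ in the same block and $\theta(n_\ell)=\theta(n)$. In that case

$$S_{n,a_n}\ge\Phi_n-2\Delta.\tag{10}$$

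*The cost of a move.* Condition on $\Theta$ and on the seeds before step $n$. By equation 1 and the convexity of the maximum,

$$\mathbb E\Big[\eta\,r(X_n,a_n)+\max_b\big\{T^+_b(n+1,X_{n+1})+\theta_b(n)\big\}\Big]\ge\max_b\big\{S_{n,b}-\lambda\mathbf 1[b\ne a_n]\big\}.$$

The right side is always at least $\Phi_n-\lambda$. Suppose $n$ is not stale. Then equation 10 shows that it is also at least $\Phi_n-2\Delta$. If in addition $I_n=0$, then $a_n$ has the highest score and the right side equals $\Phi_n$. In every case the right side is at least $\Phi_n-\beta I_n-\lambda\mathbf 1[n\text{ stale}]$.

The maximum on the left equals $\Phi^-_{n+1}$, except at the last step of a block, where it equals $\Phi^-_{n+1}+\max_b\theta_b(n)$. Let $b_0$ attain the maximum in $U(n_0,x)$. Summing over $n\ge n_0$ gives

$$\begin{aligned}V^\pi(n_0,x)\ge{}&U(n_0,x)+\theta^-_{b_0}(n_0)+\mathbb E\Big[\sum_n(\Phi_n-\Phi_n^--\beta I_n)\,\Big|\,\Theta\Big]\\&-\sum_{n\text{ ends a block}}\max_b\theta_b(n)-\lambda\,\#\{\text{stale steps}\}.\end{aligned}\tag{11}$$

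*The gain from a kick.* Let $\mathcal H_n$ be generated by the seeds and the draws $\chi_i,\zeta_{i,b}$ at steps before $n$. A label used at step $i$ depends only on draws up to step $i$, because $n_\ell\le i$. Hence $X_n$ and the scores $S^-_{n,b}$ are $\mathcal H_n$-measurable, while $\chi_n$ and $\zeta_n$ are independent of $\mathcal H_n$.

Condition on $\mathcal H_n$. Let $c$ maximize $S^-_{n,b}$, and define

$$R=\max_{b\ne c}\big(S^-_{n,b}+\kappa\zeta_{n,b}\big)-\big(S^-_{n,c}+\kappa\zeta_{n,c}\big),\qquad P=\Pr(R\ge-2\Delta).$$

Writing $R_+=\max(R,0)$, we have $\Phi_n-\Phi_n^-=\chi_n(\kappa\zeta_{n,c}+R_+)$. The summand inside the expectation in equation 11 is therefore at least

$$D_n=\chi_n\big(\kappa\zeta_{n,c}+\min(R_+,\kappa)\big)-\beta I_n .$$

We claim that $\mathbb E[D_n\mid\mathcal H_n]\ge0$.

First we bound the chance of a tie. If there is a kick, then $I_n=1$ implies $R\ge-2\Delta$. If there is no kick, then $I_n=1$ means that some $b\ne c$ has $S^-_{n,b}\ge S^-_{n,c}-2\Delta$. In that case $P\ge\Pr(\zeta_{n,b}\ge\zeta_{n,c})=1/2$. Thus $\mathbb E I_n\le2P$.

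Next we bound the gain. For every real $z$ and $t\ge0$, the exponential distribution has $\Pr(\zeta\ge z+t)\ge e^{-t}\Pr(\zeta\ge z)$. For probabilities $p_b$, the function $\alpha\mapsto1-\prod_b(1-\alpha p_b)$ is concave on $[0,1]$ and vanishes at zero. So the same tail inequality holds for a maximum of independent shifted copies of $\zeta$. Conditioning also on $\zeta_{n,c}$ and then averaging, we obtain

$$\Pr(R\ge t)\ge e^{-(t+2\Delta)/\kappa}P\qquad(t\ge0).$$

Integrating over $0\le t\le\kappa=16\Delta$ gives

$$\mathbb E\min(R_+,\kappa)\ge\kappa e^{-1/8}(1-e^{-1})P\ge8\Delta P .$$

Since $\zeta_{n,c}$ has mean zero, $\mathbb E[D_n\mid\mathcal H_n]\ge8\Delta qP-2\beta P=0$, as claimed.

*Concentration.* We use the following form of Chernoff's bound. If $\ln\mathbb Ee^{tZ}\le\nu^2t^2$ for $0\le t\le1/(2\kappa)$, then

$$\Pr\big(Z>2\nu\sqrt u+4\kappa u\big)\le e^{-u}.\tag{12}$$

We apply it with $\nu^2=C\kappa^2qN$, which is at most $C\Delta\lambda N$.

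We have $D_n\ge-2\kappa$. Since $\beta\le\kappa q$, we also have $\mathbb E[D_n^2\mid\mathcal H_n]\le9\kappa^2q$. The inequality $e^y\le1+y+y^2$ for $y\le1$ then gives

$$\mathbb E\exp\Big(-t\sum_nD_n\Big)\le\exp(9\kappa^2qNt^2).$$

By Jensen's inequality, the same bound holds for $Z=-\mathbb E[\sum_nD_n\mid\Theta]$. Equation 12 thus controls the conditional expectation in equation 11.

For $|t|\le1/(2\kappa)$,

$$\mathbb Ee^{t\kappa\chi\zeta}=1+q\Big(\frac{e^{-t\kappa}}{1-t\kappa}-1\Big)\le e^{C\kappa^2qt^2}.$$

So equation 12 applies to $-\theta^-_{b_0}(n_0)$. The sum over block ends is the maximum of at most $K^B$ sums, each containing at most $N$ independent terms $\kappa\chi\zeta$. A union bound shows that it obeys the bound in equation 12, with $v$ in place of $u$, except with probability $e^{-u}$.

Finally, there are at most $2qN+u$ kicks, except with probability $e^{-u}$. Each kick and each block makes at most $s$ steps stale, and $qN\le\lambda N/(4\Delta)$. The last term of equation 11 is then at most $C\lambda s(v+\lambda N/\Delta)$ in size.

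Apply these four bounds with $u+\ln4$ in place of $u$, and substitute them into equation 11. *q.e.d.*

### 5.4 Completing the Proof

We now prove Theorem 1. By equation 8, the hypotheses of Lemma 5 hold with $s=\lfloor\delta^2N\rfloor$ and $\Delta=C_0\delta$, for a suitable $C_0\ge1$. We have $\lambda N=1/\epsilon$ and $\lambda s\le\delta^2/\epsilon$. Condition 4 gives $\delta v\le2\epsilon^3$ and $\delta\le\epsilon^3$. The error in equation 9 is therefore at most

$$C\Big(\sqrt{\delta v/\epsilon}+\delta v+\delta^2v/\epsilon+\delta/\epsilon^2\Big)\le C\epsilon .$$

Lemma 4 gives $U\ge V^*-C\epsilon$, and the theorem follows. *q.e.d.*

For Corollary 1, apply the theorem with accuracy a small constant multiple of $\epsilon$, and with equality in condition 4. Then $1/\delta=O(u)$. Use an infinite spatial grid of spacing $\delta/\sqrt d$, and time intervals of $\lfloor\delta^2N\rfloor+1$ steps. There are at most $\lceil\delta^{-2}\rceil$ time intervals.

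For part 1, take $u=1+\ln M$ and use a union bound. For part 2, the expected $\mu$-measure of the bad start states is at most $e^{-u}$, so some choice of offsets attains this bound.

To make the grid finite, enlarge $Q$ by $C/\sqrt\epsilon$ on every side. Keep the cells that meet the enlarged cube, discard the other thresholds, and label the outer cells arbitrarily. By equation 5 and Markov's inequality, the agent leaves the enlarged cube with probability at most a small multiple of $\epsilon$. From the state where it leaves, any two policies differ in value by at most $C$. The change thus costs at most $\epsilon/2$.

Part 3 follows from part 2 with accuracy $\epsilon/2$ and $u=\ln(C/\epsilon)$, again because every loss is at most $C$. *q.e.d.*

### 5.5 Estimating the Scores

When the positions are bounded, the scores can be found from a number of trajectories that does not depend on $N$.

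**Proposition 1.** *In the setting of Theorem 1, suppose that $\mathcal X\subseteq[0,1]^d$, that $g$ can be evaluated, and that nets of $\mathcal X$ can be listed. Then a value $T_b(n,x)$ can be estimated to within $\delta$, with probability $1-p$, from $(CdK/\delta)^{Cd}\ln(2/p)$ trajectories. Each trajectory holds one action for at most $N$ steps.*

Let $\rho=c\,\delta^2/(KB^2)$, where $c>0$ is a small constant depending on $L$. Cut the rest of the current block, and each later block, into pieces of $\lceil\rho N\rceil$ steps. The last piece of a block may be shorter. There are at most $J=1/\rho+B$ pieces. Define $T'$ as in equation 1, but require the opponent to hold its action throughout each piece.

Within a block, $T_b$ is the optimal cost in an MDP with step cost $\eta(r+\epsilon^{-1}\mathbf 1[a\ne b])$ and the Lipschitz final cost $U$. Apply Lemma 3 to the negated costs. Holding changes this value by at most $C(\sqrt{K\rho}+K\rho/\epsilon)$, and by nothing if the pieces are single steps. The recursion is nonexpansive in the supremum norm, so these errors add over the $B$ blocks. Hence $|T'_b(n,x)-T_b(n,x)|\le\delta/2$.

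As in Lemma 4, $T'$ is $C$-Lipschitz. Compute it backwards, one piece at a time, on a $\rho^2$-net that includes $x$. Replace each end point by its nearest net point, and each expectation by a mean of fresh trajectories accurate to $\rho^2$. This adds at most $CJ\rho^2\le\delta/2$.

The net needs at most $(C\sqrt d/\rho^2)^d$ points, and each sampled return ranges over an interval of length $C\sqrt d$. Hoeffding's inequality and a union bound give the stated count, since $B\le2K/\delta^2$. *q.e.d.*

## 6 Lower Bounds

We now examine two deterministic domains on $\eta\mathbb Z^2$. Each has two actions and no step rewards, and is 3-smooth. In the proofs we measure positions in units of $\eta$.

### 6.1 The Knight Domain

The actions move the agent by $\eta(2,1)$ and $\eta(1,2)$, and $g(x)=|x_1-x_2|$. It is optimal to move away from the diagonal, so $V^*(0,x)=g(x)+1$. We use the $4N+1$ start positions $\eta(i,0)$ with $|i|\le2N$, at step 0.

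**Theorem 2.** *In the knight domain, every leaf policy on a tree with $k$ spatial thresholds, and any number of tests on time, loses at least $1/2$ from at least $\lfloor N/2^{k+1}\rfloor$ start states.*

Follow the trajectories from two neighboring starts. Their distance in the maximum norm is initially 1. It can change only at a step when some spatial threshold separates them, and then by at most 1.

Both coordinates increase by at least 1 at every step. So the steps at which a given threshold separates the pair form an interval. The length of this interval is at most the distance between the pair when it begins.

Order these intervals by their first steps, and let $d_j$ be the distance at the start of the $j$th. Then $d_j\le1+\sum_{i<j}d_i$, so $d_j\le2^{j-1}$. The final distance is at most $2^k$. The final values of $z=x_1-x_2$ for neighboring starts thus differ by at most $2^{k+1}$.

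The leftmost start ends with $z\le-N$, and the rightmost with $z\ge N$. Every half-open subinterval of $[-N/2,N/2]$ of length $2^{k+1}$ therefore contains the final value of some start. Such a start earns at most $1/2$, while its optimal value is at least 1. *q.e.d.*

A loss below $1/2$ from every start thus requires more than $\log_2N-1$ thresholds, so the logarithm in part 1 of Corollary 1 is necessary. For large $N$, the fraction of bad starts is at least of order $2^{-k}$, so the linear dependence on $u$ in part 2 is also necessary. The argument is a quantitative relative of the topological obstructions to robust feedback in control theory [17].

### 6.2 The Shuttle Domain

The actions $+$ and $-$ move the agent by $\pm\eta(1,1)$, and $g(x)=|x_2-2x_1|$. Again $V^*(0,x)=g(x)+1$. An optimal policy depends only on the sign of $z=x_2-2x_1$, and so is stationary. We use the start positions $\eta(i,j)$ with $0\le i\le N$ and $-N\le j\le3N$, at step 0.

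**Theorem 3.** *In the shuttle domain, every leaf policy on a tree with no tests on time and fewer than $N$ thresholds on $x_1$ loses at least $1-1/N$ from some start state.*

There is an $i$ with $0\le i<N$ such that no threshold separates columns $i$ and $i+1$. These two columns carry the same labels.

Suppose $(i,-N)$ is labeled $-$. An agent starting there never passes its starting point in the $+$ direction. Its initial value $z_0$ is at most $-N$, and $z$ stays in $[z_0,z_0+N]$. So $|z|$ never exceeds $|z_0|$, and the loss is at least 1. The same argument applies if $(i,3N)$ is labeled $+$.

Otherwise there is a $j$ such that $(i,j)$ is labeled $+$ and $(i,j+1)$ is labeled $-$. Then $(i+1,j+1)$ is also labeled $-$. An agent starting at $(i,j)$ alternates between two positions, and loses at least $1-\eta$. *q.e.d.*

### 6.3 Discussion

In the shuttle domain, Corollary 1 gives a tree with $O(\log^4N)$ leaves that is near-optimal from every start state. A tree that ignores time needs more than $N$ leaves, although the optimal policy has no use for time.

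This domain also shows why PTree perturbs its scores. The optimal action values are $g(x\pm\eta(1,1))+1-(n+1)\eta$, so their ranking does not depend on $n$. Suppose a grid is labeled greedily with these exact values, using a fixed point or fixed weights in each spatial cell and a fixed rule for ties. The result is a stationary policy, and Theorem 3 applies to it however finely time is divided.

Our results have limits. Smoothness excludes hard walls and combinatorial domains such as the Towers of Hanoi, although Lemma 5 still applies to them. The guarantee covers a finite set of start states, or all but an exponentially small fraction of a distribution, and not every point of a continuum. The lower bounds concern deterministic labels and axis-parallel tests. We have not shown that the number of time intervals, or the dependence on $\epsilon$ and $K$, is optimal. We also leave open how large a tree that ignores time must be to do well on average.

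## 7 Conclusion

We have presented the PTree algorithm for labeling the leaves of a state abstraction. In finite-horizon domains with finitely many actions, Lipschitz data and small steps, it gives near-optimal policies without memory or termination criteria, at a resolution that does not depend on the number of steps. For polynomially many start states in a fixed cube, $\Theta(\log N)$ intervals per spatial axis are sufficient, and in the worst case necessary, when the tree may split on time. Greedy labeling can require $N$.
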